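\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EX}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Sharp Rates for Online Pairwise Learning\\ with General Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online pairwise learning algorithm OPERA compares each new example with all
earlier ones. For the least-square loss, Ying and Zhou bounded the excess risk
of its last iterate by $T^{-1/3}$, up to logarithms, and they asked what happens
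for general losses. We determine its worst-case rates over all convex Lipschitz
losses on an infinite-dimensional Hilbert space. With step sizes $t^{-\theta}$,
the rate of the last iterate is $T^{-\min(\theta-1/3,\,1-\theta)}$, up to one
logarithm. No step size sequence chosen independently of the horizon improves on
$T^{-1/3}$. For $\theta<1/3$ there is a noiseless problem with a symmetric loss
on which the risk tends to infinity for every sample. Averaging the iterates
improves the best rate under polynomial step sizes to exactly $T^{-3/8}$. Both
rates are slower than the rate $T^{-1/2}$ obtained by pairing each example with
its predecessor alone. We also find the exact dependence on the size $s$ of a
first-in-first-out buffer: the averaged iterate keeps the exponent $1/2$ up to
$s\approx\sqrt T$, and larger buffers make it worse. The proofs rest on an
explicit piecewise affine construction and on comparing the iterates with their
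own conditional means.
\end{abstract}

\section{Introduction}

Let $z_0,z_1,\ldots$ be independent examples from an unknown distribution $\rho$
on a space $\mathcal Z=\mathcal X\times\mathcal Y$. In ranking, metric learning
and other pairwise problems, a hypothesis $f$ is charged a loss $\ell(f,z,z')$ on
two examples at a time, and the aim is to minimize the risk
\[
\cE(f)=\iint \ell(f,z,z')\,d\rho(z)\,d\rho(z').
\]
We take $f$ in a separable infinite-dimensional Hilbert space $\cH$, such as a
reproducing kernel Hilbert space (RKHS) on $\mathcal X\times\mathcal X$.

Ying and Zhou \cite{YZ} studied the algorithm OPERA, which pairs the newest
example with every earlier one and takes an unconstrained gradient step on the
mean loss of these pairs. For the least-square loss and a target in the RKHS,
their Theorem~2 uses step sizes of order $t^{-2/3}$ and bounds the excess risk of
the last iterate by $T^{-1/3}$, up to logarithms. The main obstacle in their
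analysis is that the gradient is biased, because the current iterate has already
been trained on the earlier examples. They closed by asking about faster rates,
bounded memory and general loss functions.

For the least-square loss the rate was later improved \cite{CL}, so one may
suspect that the bias is only a nuisance in the proof. We show that for general
convex Lipschitz losses it has a polynomial cost, and we compute that cost. If
the step sizes near time $T$ are of order $\gamma$, the worst-case excess risk is
$1/(\gamma T)$ plus
\[
\gamma T^{1/3}\ \text{ for the last iterate},\qquad
\gamma T^{1/4}\ \text{ for the averaged iterate},
\]
up to a logarithm in the first case. The corresponding term is $\gamma$ for
stochastic gradient descent and $\gamma T^{1/2}$ for gradient descent on a fixed
sample \cite{AKL}. In particular, the rate $T^{-1/3}$ of \cite{YZ} extends to all
convex Lipschitz losses with the same step sizes, and in this generality no other
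step size sequence gives a better exponent.

Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares
them with earlier work. Section~\ref{sec:tech} develops an error decomposition,
the estimates that go with it, and the hard problem.
Section~\ref{sec:proofs} proves the main results and
Section~\ref{sec:conclusion} lists what remains open. Two technical lemmas are
proved in the Appendix.

\section{Main Results}\label{sec:main}

Let $\cP$ be the class of problems $(\rho,\ell)$ with the following properties.
The loss is measurable and nonnegative, each $\ell(\cdot,z,z')$ is convex and
$1$-Lipschitz on $\cH$, and $\cE$ is finite and has a minimizer $f^*$ with
$\|f^*\|\le1$. The excess risk is
\[
\cR(f)=\cE(f)-\cE(f^*).
\]
We write $\nabla\ell$ for a measurable choice of subgradient in $f$. All upper
and lower bounds below hold for every such choice.

\begin{definition}
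A \emph{pairing rule} is a sequence of probability vectors
$p_t=(p_{t,0},\ldots,p_{t,t-1})$, $t\ge1$, which may be random but is independent
of the data. Given deterministic step sizes $\gamma_t>0$, its learning sequence
is $f_1=0$ and
\begin{equation}\label{eq:alg}
f_{t+1}=f_t-\gamma_t\sum_{j=0}^{t-1}p_{t,j}\nabla\ell(f_t,z_t,z_j),\qquad t\ge1.
\end{equation}
The rule has \emph{range} $s\in\N\cup\{\infty\}$ if $\EX p_{t,j}=1/m_t$ for
$t-m_t\le j<t$, where $m_t=\min(s,t)$. It is \emph{independent} if
$p_1,p_2,\ldots$ are independent.
\end{definition}

OPERA is the deterministic rule $p_{t,j}=1/t$, which has range $\infty$. A
first-in-first-out (FIFO) buffer of size $s$ is the deterministic rule of range
$s$. Drawing one earlier example uniformly at each step is an independent rule of
range $\infty$. Reservoir sampling has range $\infty$ for every buffer size, but
it is not independent. Our lower bounds apply to all of these rules, and our
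upper bounds apply to the independent ones.

The first theorem concerns the last iterate under polynomial step sizes.

\begin{theorem}\label{thm:last}
Let $\gamma_t=t^{-\theta}/\mu$ with $\theta\in(0,1)$ and $\mu>0$, and let the
pairing rule have range $\infty$.

(a) There is a problem in $\cP$, with $\ell(f,z,z')=\ell(f,z',z)$ and
$\cE(f^*)=0$, for which
\[
\EX\cR(f_T)\ge\frac{T^{1/3-\theta}}{2304\,\mu}\qquad\text{for all }T\ge4.
\]
For OPERA this holds without the expectation, for every sample.

(b) If the rule is independent, there are $c,C>0$, depending only on $\theta$ and
$\mu$, such that for all $T\ge4$
\[
c\,T^{-\min(\theta-\frac13,\,1-\theta)}\le\sup_{\cP}\EX\cR(f_T)
\le C\,T^{-\min(\theta-\frac13,\,1-\theta)}\log T.
\]
\end{theorem}

The problem in (a) does not depend on $T$, so the theorem also locates the
threshold for convergence.

\begin{corollary}
Let $\gamma_t=t^{-\theta}/\mu$ with $\theta\in(0,1)$. Then OPERA satisfies
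$\EX\cR(f_T)\to0$ for every problem in $\cP$ if and only if $\theta>1/3$. If
$\theta<1/3$, there is a problem in $\cP$ on which $\cR(f_T)\to\infty$ for every
sample.
\end{corollary}

The best choice in Theorem~\ref{thm:last} is $\theta=2/3$, which gives
$O(T^{-1/3}\log T)$. The next theorem shows that other step size sequences,
monotone or not, cannot improve the exponent.

\begin{theorem}\label{thm:any}
Let $\{\gamma_t\}$ be any positive sequence and let the pairing rule have range
$\infty$. For $T\ge4$ and $k=\lceil T^{2/3}/4\rceil$,
\begin{equation}\label{eq:any}
\sup_{\cP}\EX\cR(f_T)\ge\max\Bigl\{\frac1{576}
\Bigl(\sum_{t=T-k}^{T-1}\gamma_t^2\Bigr)^{1/2},\
\Bigl(2+4\sum_{t=1}^{T-1}\gamma_t\Bigr)^{-1}\Bigr\}.
\end{equation}
Consequently,
\[
\limsup_{T\to\infty}\;T^{1/3}\sup_{\cP}\EX\cR(f_T)\ge\frac1{200}.
\]
\end{theorem}

Inequality \eqref{eq:any} also gives a lower bound of order $T^{-1/3}$ for a
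constant step size tuned to the horizon $T$.

\subsection{Averaged iterates and bounded buffers}

Online-to-batch bounds for pairwise learning \cite{Kar,Wang} control the mean
risk of the iterates, and through it the risk of
$\bar f_T=\frac1T\sum_{t=1}^Tf_t$. These two quantities turn out to have
different worst-case rates. From now on, constants implied by $\lesssim$,
$\gtrsim$ and $\asymp$ depend only on $\theta$ and $\mu$.

\begin{theorem}\label{thm:avg}
Let $\gamma_t=t^{-\theta}/\mu$ with $\theta\in(0,1)$ and $\mu>0$, and let the
pairing rule be independent and of range $s$. For $T\ge256$ and $m=\min(s,T)$,
\begin{align}
\sup_{\cP}\frac1T\sum_{t=1}^T\EX\cR(f_t)&\asymp T^{\theta-1}+T^{-\theta}m^{1/3},
\label{eq:meanrisk}\\
\sup_{\cP}\EX\cR(\bar f_T)&\asymp
T^{\theta-1}+T^{-\theta}\bigl(1+m^{1/2}T^{-1/4}\bigr),\label{eq:avg}
\end{align}
except that for $\theta=1/2$ the upper bounds carry an extra factor $\log^2T$.
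The lower bounds hold without independence.
\end{theorem}

For OPERA, the best rate in \eqref{eq:avg} is $T^{-3/8}$, attained at
$\theta=5/8$. For a FIFO buffer of size $s\asymp T^\nu$ with $0\le\nu\le1$,
optimizing $\theta$ in \eqref{eq:meanrisk} and \eqref{eq:avg} gives the exponents
\[
\frac12-\frac\nu6\qquad\text{and}\qquad
\min\Bigl(\frac12,\ \frac58-\frac\nu4\Bigr),
\]
respectively. So the worst case gets worse as the buffer grows. The rates depend
on the age of the partners and not on their number. One uniformly drawn partner
per step gives the rates of OPERA, while using the preceding example gives the
exponent $1/2$.

\section{Related Work and Discussions}\label{sec:related}

We first consider pairwise learning. For the least-square loss, Chen and Lei
\cite{CL} improved the rate of \cite{YZ} to nearly $T^{-1/2}$. Lin, Lei, Zhang and
Zhou \cite{LLZZ} studied convex losses that depend on $f$ only through the scalar
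$f(x,x')$. For Lipschitz losses of this kind they obtained bounds of order
$T^{-1/3}\log T$. Theorem~\ref{thm:last} gives this order without the structural
assumption. The loss in our lower bounds is a general convex functional of $f$.
It is not of that scalar form, and we claim no lower bound for scalar losses such
as the hinge loss.

The online-to-batch bounds of Wang et al.\ \cite{Wang} and Kar et al.\ \cite{Kar}
contain a covering number or a Rademacher average. For general convex losses in
infinite dimension such terms need not vanish, since uniform convergence can fail
\cite{SSSS}. The bound of \cite{Kar} for a buffer of size $s$ has order
$s^{-1/2}+T^{-1/2}$ and so favors large buffers. Yang et al.\ \cite{Yang} treated
general convex Lipschitz losses and proved the optimal rate $T^{-1/2}$ for an
averaged iterate when $s=1$. They noted that their decoupling extends to larger
$s$ at a cost of order $\gamma s$. Theorem~\ref{thm:avg} shows that the true cost
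is $\gamma(1+s^{1/2}T^{-1/4})$. We know of no earlier lower bound that separates
OPERA from the rule with $s=1$.

We next consider univariate losses. The last iterate of stochastic gradient
descent attains $T^{-1/2}\log T$ without knowledge of the horizon \cite{SZ}. The
price of not knowing the horizon, studied in \cite{KS}, is therefore at most
logarithmic, and so is the gain from averaging. For gradient descent on a fixed
sample, the stability bound of Bassily et al.\ \cite{BFGT} has a term
$\gamma\sqrt T$. Amir, Koren and Livni \cite{AKL} showed that this term appears in
the excess risk, even after averaging. See \cite{Livni} for the dependence on the
dimension and \cite{VKL} for multi-pass methods. These lower bounds do not carry
over to OPERA, as our upper bounds show. New examples keep arriving and gradually
undo the overfitting, and the exponents $1/3$ and $1/4$ measure how fast they do
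so.

Several ingredients of the proofs come from this literature. Coordinates that no
training example detects go back to \cite{SSSS}. A Nemirovski-type maximum that
writes one new coordinate per step is used in \cite{BFGT,AKL}, and small terms that
record the sample in the iterate are used in \cite{AKL,Livni}.
Lemma~\ref{lem:fluct} is a conditional version of the trajectory bound of Amir,
Livni and Srebro \cite{ALS}. Earlier iterates serve as comparators in \cite{SZ},
and a supporting inequality built from the displacement over the final steps also
appears in \cite{BCCP}. The new steps in the upper bounds are
Theorems~\ref{thm:cond} and~\ref{thm:rec}, which isolate the contribution of the
most recent examples.

\section{Error Decomposition and Technical Estimates}\label{sec:tech}

Until Subsection~\ref{sec:hard} we fix a problem in $\cP$, an independent rule of
range $s$, and $\gamma_t=t^{-\theta}/\mu$. Let $\cF_t$ be generated by
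$z_0,\ldots,z_{t-1}$ and $p_1,\ldots,p_{t-1}$, with $\cF_0$ trivial, and write
$\EX_t=\EX[\,\cdot\mid\cF_t]$. The iterate $f_t$ is $\cF_t$-measurable. All random
vectors below are bounded, and we write $\|f\|_2=(\EX\|f\|^2)^{1/2}$. We often use
the fact that $\|f-\EX_qf\|_2\le\|f-u\|_2$ for every $\cF_q$-measurable $u$.

Define the convex functions
\[
\varphi_j(f)=\int\bigl[\ell(f,z,z_j)-\ell(f^*,z,z_j)\bigr]d\rho(z),\qquad
\Phi_t=\frac1{m_t}\sum_{j=t-m_t}^{t-1}\varphi_j .
\]
Write \eqref{eq:alg} as $f_{t+1}=f_t-\gamma_tg_t$. Then $\|g_t\|\le1$, and
$\EX_tg_t$ is a subgradient of $\Phi_t$ at $f_t$. Expanding the square shows that,
for every $\cF_t$-measurable $u$,
\begin{equation}\label{eq:basic}
\|f_{t+1}-u\|_2^2\le\|f_t-u\|_2^2-2\gamma_t\EX[\Phi_t(f_t)-\Phi_t(u)]+\gamma_t^2 .
\end{equation}
For a random vector $f$, Jensen's inequality and independence give
\begin{equation}\label{eq:jensen}
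\EX\varphi_j(f)\ge\EX\varphi_j(\EX_qf)\quad(j<q),\qquad
\EX\varphi_j(\EX_qf)=\EX\cR(\EX_qf)\quad(j\ge q).
\end{equation}
Moreover, $\EX\cR(\EX_qf)$ is nondecreasing in $q$ and lies between $0$ and
$\EX\cR(f)$. Since $\cR$ is $1$-Lipschitz, we have the error decomposition
\begin{equation}\label{eq:decomp}
\EX\cR(f)\le\|f-\EX_qf\|_2+\EX\cR(\EX_qf).
\end{equation}
The first term is the fluctuation created from time $q$ on. The second is the
risk of the conditional mean. We estimate them in turn.

\subsection{Estimation of the fluctuation}

The first lemma says that a vector with small fluctuation cannot fit a block of
examples much better than its conditional mean does.

\begin{lemma}\label{lem:block}
For every random vector $f$ and $0\le q\le r$,
\[
\EX\sum_{j=q}^{r-1}\varphi_j(f)\ge(r-q)\,\EX\cR(\EX_qf)-\sqrt{r-q}\,\|f-\EX_qf\|_2 .
\]
\end{lemma}

\begin{proof}
Let $u=\EX_qf$ and $\xi_j=\int\nabla\ell(u,z,z_j)\,d\rho(z)$, so that
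$\varphi_j(f)\ge\varphi_j(u)+\langle\xi_j,f-u\rangle$. Given $\cF_q$, the vectors
$\xi_q,\ldots,\xi_{r-1}$ are independent and have norm at most $1$. Also
$\EX\langle\EX_q\xi_j,f-u\rangle=0$. Hence
\[
\EX\sum_j\langle\xi_j,f-u\rangle
=\EX\Bigl\langle\sum_j(\xi_j-\EX_q\xi_j),\,f-u\Bigr\rangle
\ge-\sqrt{r-q}\,\|f-u\|_2 .
\]
The claim follows from \eqref{eq:jensen}.
\end{proof}

\begin{lemma}\label{lem:fluct}
For $1\le r\le t$, let $G_{r,t}=\EX[\Phi_t(f_t)-\Phi_t(\EX_rf_t)]$. Then
\[
\|f_t-\EX_rf_t\|_2\le3\gamma_r\sqrt{t-r},\qquad G_{r,t}\ge-3\gamma_r,\qquad
\sum_{i=r}^t\gamma_iG_{r,i}\le\frac12\sum_{i=r}^t\gamma_i^2 .
\]
\end{lemma}

\begin{proof}
Put $V_{r,t}=\|f_t-\EX_rf_t\|_2^2$, so that $V_{r,r}=0$. Taking $u=\EX_rf_t$ in
\eqref{eq:basic} gives
\begin{equation}\label{eq:var}
V_{r,t+1}\le\|f_{t+1}-\EX_rf_t\|_2^2\le V_{r,t}-2\gamma_tG_{r,t}+\gamma_t^2 .
\end{equation}
Summing proves the third inequality.

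We prove the other two by induction on $t$. Suppose that the first holds at time
$t$ for all $r\le t$, which is trivial for $t=1$. Let $q=\max(r,t-m_t)$. By
\eqref{eq:jensen}, indices $j<r$ contribute nonnegative terms to $G_{r,t}$.
Applying Lemma~\ref{lem:block} to the remaining indices gives
\[
m_tG_{r,t}\ge(t-q)\bigl[\EX\cR(\EX_qf_t)-\EX\cR(\EX_rf_t)\bigr]-3\gamma_q(t-q)
\ge-3\gamma_rm_t .
\]
This is the second inequality at time $t$. By \eqref{eq:var},
$V_{r,t+1}\le9\gamma_r^2(t-r)+7\gamma_r^2$, which gives the first at time $t+1$.
\end{proof}

The next two lemmas are proved in the Appendix. Let $\Lambda_T=\log^2T$ if
$\theta=1/2$ and $\Lambda_T=1$ otherwise.

\begin{lemma}\label{lem:dist}
Let $D_T=\max_{t\le T}\|f_t-f^*\|_2$. For $T\ge2$,
\[
d_T:=\frac{D_T^2}{\gamma_TT}\lesssim\Lambda_T\bigl(T^{\theta-1}+T^{-\theta}\bigr).
\]
\end{lemma}

For the last iterate we also need to know that the sequence moves slowly just
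before time $T$. For a given $T\ge1000$, put
\begin{equation}\label{eq:notation}
\begin{gathered}
\eta=\gamma_T,\qquad k=\lceil T^{2/3}\rceil,\qquad L=\log T,\qquad a=\eta T^{1/3},\\
M=\max_{T/2\le t\le T}\EX\cR(f_t),\qquad \Gamma=a+d_T+M .
\end{gathered}
\end{equation}
Note that $k\le T/8$ and $a\asymp\eta\sqrt k\asymp\eta k^2/T$.

\begin{lemma}\label{lem:speed}
If $s=\infty$ then, in the notation \eqref{eq:notation},
\[
\frac1k\sum_{t=T-2k}^{T}\|f_T-f_t\|_2^2\lesssim a\Gamma L .
\]
\end{lemma}

\subsection{Estimation of the risk of conditional means}

We begin with an estimate averaged over $I_n=\{t\in\N:n/2<t\le n\}$. In it, $k$ is
a free parameter.

\begin{theorem}\label{thm:cond}
For integers $n\ge8$ and $1\le k\le\min(s,n/4)$,
\[
\frac1n\sum_{t\in I_n}\EX\cR(\EX_{t-k}f_t)\lesssim d_n+\frac{\gamma_nm_n}{k}.
\]
\end{theorem}

\begin{proof}
Let $r=\lfloor n/4\rfloor$, so that $\gamma_t\asymp\gamma_n$ for $r\le t\le n$. For
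$t\in I_n$ let $q=\max(r,t-m_t)\le t-k$ and
\[
\Delta_t=\EX\cR(\EX_{t-k}f_t)-\EX\cR(\EX_rf_t)\ge0 .
\]
In $G_{r,t}$, use \eqref{eq:jensen} for the indices $j<r$, and use
Lemmas~\ref{lem:block} and~\ref{lem:fluct} on the blocks $[q,t-k)$ and $[t-k,t)$.
The first block contributes at least $-3\gamma_r$ and the second at least
$k\Delta_t/m_t-3\gamma_r$. Thus $G_{r,t}\ge k\Delta_t/m_n-6\gamma_r$ on $I_n$. For
$r\le t\le n/2$ we have $G_{r,t}\ge-3\gamma_r$. The last inequality of
Lemma~\ref{lem:fluct} now gives
\begin{equation}\label{eq:Delta}
\frac1n\sum_{t\in I_n}\Delta_t\lesssim\frac{\gamma_nm_n}{k}.
\end{equation}

Next apply Lemma~\ref{lem:block} to $f_t$ on the blocks $[t-m_t,q)$ and $[q,t)$.
The first is empty unless $m_t>t-r>n/4$, and on it we bound the fluctuation by
$D_n$. The second has length at least $m_t/2$. Hence
\[
\EX\Phi_t(f_t)\ge\tfrac12\EX\cR(\EX_rf_t)-2D_n/\sqrt n-3\gamma_r,\qquad t\in I_n .
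\]
On the other hand, \eqref{eq:basic} with $u=f^*$ gives
$2\sum_{t\in I_n}\gamma_t\EX\Phi_t(f_t)\le D_n^2+n\gamma_r^2$. Since
$D_n/\sqrt n=\sqrt{d_n\gamma_n}$, we obtain
$\frac1n\sum_{t\in I_n}\EX\cR(\EX_rf_t)\lesssim d_n+\gamma_n$. Adding
\eqref{eq:Delta} completes the proof.
\end{proof}

To get a bound at the single time $T$, we compare conditional means over a dyadic
sequence of lags.

\begin{theorem}\label{thm:rec}
Let $s=\infty$. There are $C_0$ and $T_0$, depending only on $\theta$ and $\mu$,
such that for $T\ge T_0$, in the notation \eqref{eq:notation},
\[
\EX\cR(f_T)\le\frac M4+C_0(a+d_T)L .
\]
\end{theorem}

\begin{proof}
Write $\Psi_t=t\Phi_t=\sum_{j<t}\varphi_j$ and $\omega_t=\gamma_t/t$. By
Lemma~\ref{lem:speed} there is an $r\in[T-2k,T-k]$ with
$\|f_T-f_r\|_2^2\lesssim a\Gamma L$. Put
\[
W=\sum_{t=r}^{T-1}\omega_t\asymp\frac{\eta k}{T}\asymp\frac ak,\qquad
h=\frac1W\sum_{t=r}^{T-1}\omega_tf_t .
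\]
By convexity and Lemma~\ref{lem:speed}, we have
$\|f_T-h\|_2^2\lesssim a\Gamma L$, $\EX\cR(h)\le M$ and $\|h-f^*\|_2\le D_T$.

\emph{Step 1: $h$ is nearly stationary for $\Psi_r$.}
Let $u$ be $\cF_r$-measurable with $\EX\cR(u)\le M$. Summing \eqref{eq:basic} over
$r\le t<T$ gives
\begin{align*}
2\sum_{t=r}^{T-1}\omega_t\EX[\Psi_t(f_t)-\Psi_t(u)]
&\le\|f_r-f_T\|_2^2+2\|f_r-f_T\|_2\|f_T-u\|_2+2k\gamma_r^2\\
&\lesssim a\Gamma L+\sqrt{a\Gamma L}\,\|h-u\|_2 .
\end{align*}
By Lemmas~\ref{lem:block} and~\ref{lem:fluct}, the indices $r\le j<t$ contribute at
least $-2k(3\gamma_r+M)$ to $\EX[\Psi_t(f_t)-\Psi_t(u)]$. We remove them, divide by
$W$ and use the convexity of $\Psi_r$. This gives
\begin{equation}\label{eq:stat}
\EX[\Psi_r(h)-\Psi_r(u)]\lesssim k\Bigl(\Gamma L+\sqrt{\Gamma L/a}\;\|h-u\|_2\Bigr).
\end{equation}

\emph{Step 2: doubling the lag.}
For $k\le n\le T/2$, put $\beta(n)=\EX\cR(\EX_{r-n}h)\in[0,M]$. Since
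$r-n\ge T/4$, Lemma~\ref{lem:fluct} gives
\begin{equation}\label{eq:hfluct}
\|h-\EX_{r-n}h\|_2\lesssim\eta\sqrt n\asymp a\sqrt{n/k}.
\end{equation}
For $n\le T/4$ take $u=\EX_{r-2n}h$. Use \eqref{eq:jensen} for $j<r-2n$, and
Lemma~\ref{lem:block} on $[r-2n,r-n)$ and $[r-n,r)$. The left side of
\eqref{eq:stat} is then at least $n(\beta(n)-\beta(2n))-O(\eta n)$. Therefore
\begin{equation}\label{eq:double}
\beta(n)-\beta(2n)\lesssim\eta+\frac kn\,\Gamma L+\sqrt{\frac kn}\,\sqrt{a\Gamma L}.
\end{equation}
For $T/4<n\le T/2$ take $u=f^*$. By Lemma~\ref{lem:block} on $[0,r-n)$ and
$[r-n,r)$, the left side of \eqref{eq:stat} is at least $n\beta(n)-2\sqrt T D_T$.
We have $D_T/\sqrt T=\sqrt{\eta d_T}\le\sqrt{\Gamma d_T}$ and
$kD_T/(T\sqrt a)\asymp\sqrt{d_T}$. Hence
\begin{equation}\label{eq:top}
\beta(n)\lesssim\frac kn\,\Gamma L+\sqrt{d_T\Gamma L}.
\end{equation}

\emph{Step 3: summation.}
Let $A\ge1$ and $n_0=\lceil AL\rceil k$, and take $T$ so large that $n_0\le T/4$.
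Add \eqref{eq:double} over the lags $n=n_0,2n_0,4n_0,\ldots$ that are at most $T/4$,
and use \eqref{eq:top} at the next lag. This gives
\[
\beta(n_0)\lesssim\eta L+\Gamma/A+\sqrt{(a+d_T)\Gamma L},
\]
with a constant independent of $A$. By \eqref{eq:decomp} and \eqref{eq:hfluct},
\[
\EX\cR(f_T)\le\|f_T-h\|_2+\|h-\EX_{r-n_0}h\|_2+\beta(n_0)
\le C_1\bigl(\Gamma/A+A(a+d_T)L\bigr).
\]
Here we used $\sqrt{(a+d_T)\Gamma L}\le\Gamma/A+A(a+d_T)L$, and $C_1\ge1$ does not
depend on $A$. The choice $A=4C_1$ completes the proof.
\end{proof}

\subsection{Construction of a hard problem}\label{sec:hard}

We first describe the idea. Each step writes a new coordinate of size about
$\gamma$ that no earlier example detects. The loss penalizes a coordinate, with
slope $\lambda$, only when \emph{both} examples of the pair detect it. So the fresh
example cannot correct it alone, even though the loss is symmetric. At age $i$ the
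coordinate is detected by at most a fraction $i/m$ of the partners, so it survives
for about $k=\sqrt{m/\lambda}$ steps. The $k$ surviving coordinates cost
$\gamma k\lambda$. The Lipschitz condition allows $\lambda=k^{-1/2}$ for a single
iterate, which gives $\gamma m^{1/3}$. It allows $\lambda=T^{-1/2}$ when all $T$
coordinates are charged together, which gives $\gamma m^{1/2}T^{-1/4}$.

In this subsection the step sizes and the pairing rule are arbitrary. For $r<i$
let $\pi_{i,r}=\sum_{j=r}^{i-1}p_{i,j}$. For a rule of range $s$,
\begin{equation}\label{eq:pi}
\EX\pi_{i,r}=\min\{1,(i-r)/m_i\}.
\end{equation}

\begin{lemma}\label{lem:hard}
Let $T\in\N\cup\{\infty\}$. Let $\lambda_r\in[0,1/2]$ satisfy $\lambda_1=0$ and
$\lambda_r\gamma_i\le\gamma_r/2$ whenever $r<i<T$. Call a finite set $J\subset\N$
\emph{admissible} if $\sum_{r\in J}\lambda_r^2\le1$. There is a problem in $\cP$,
with a symmetric loss and $\cE(f^*)=0$, that has the following property. For every
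sample there are affine functions $v_1,v_2,\ldots$ on $\cH$ such that, for every
realization of the pairing rule:

(a) $\cR(w)\ge\frac1{36}\sum_{r\in J}\lambda_rv_r(w)$ for all $w\in\cH$ and all
admissible $J$;

(b) $v_r(f_t)\ge\frac34\gamma_r-\lambda_r\sum_{i=r+1}^{t-1}\gamma_i\pi_{i,r}$ for
$r<t\le T$;

(c) if $\{\gamma_t\}$ is nonincreasing and $\lambda_r>0$, then
$v_r(f_t)\ge-2\lambda_r\gamma_r$ for all $t\le T$.
\end{lemma}

\begin{proof}
\emph{Step 1: the problem.}
Let $z$ be uniform on $[0,1)$. Divide $[0,1)$ into $2t$ equal intervals, and let
$\cS_t$ be the family of unions of exactly $t$ of them. Each $S\in\cS_t$ has
measure $1/2$, and any $t$ points are missed by some $S\in\cS_t$. Fix orthonormal
vectors $e_{t,0}$ and $e_{t,S}$ in $\cH$, for $t\ge1$ and $S\in\cS_t$. Denote the
corresponding coordinates of $w\in\cH$ by $w_{t,0}$ and $w_{t,S}$.

Put $\sigma_t=\gamma_t/3$ and $\bar\sigma_t=\sum_{r<t}\sigma_r$. Let
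$c_t=\lambda_t\sigma_t/4$ if $\lambda_t>0$ and $c_t=\sigma_t/8$ otherwise, so that
$0<c_t\le\sigma_t/8$. Choose $\delta_1,\delta_2,\ldots\in(0,1/4]$ successively, so
small that, with $\varepsilon_t=\delta_t\min_{r\le t}\sigma_r$, we have for all $t$
\begin{equation}\label{eq:delta}
\varepsilon_1\le1,\qquad\delta_t\bar\sigma_t\le c_t,\qquad
\sum_i\delta_i^2|\cS_i|\le2,\qquad
\sum_{i>t}\delta_i|\cS_i|\sigma_i\le\frac{\varepsilon_t}2 .
\end{equation}
Choose distinct numbers $b_{t,S}\in(\varepsilon_t/2,\varepsilon_t)$. Define the
following functions of $(w,z,z')$:
\begin{align*}
U_t&=\sum_{i>t}\delta_i\sum_{S\in\cS_i}\ind\{z\notin S,\ z'\notin S\}\,w_{i,S},\\
P_{t,S}&=b_{t,S}-\delta_t\bar\sigma_t-w_{t,S}-w_{t,0}+U_t,\qquad
P=\max\Bigl\{0,\ \sup_{t,S}P_{t,S}\Bigr\},\\
Q&=\sup_{J\text{ admissible}}\ \sum_{t\in J}\lambda_t\max_{S\in\cS_t}
\ind\{z\in S,\ z'\in S\}\,(w_{t,S}-c_t)_+ .
\end{align*}
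The loss is $\ell=(P+Q)/3$. It is nonnegative, convex in $w$ and symmetric in
$z,z'$. By \eqref{eq:delta} each $P_{t,S}$ is $2$-Lipschitz, and by the
Cauchy--Schwarz inequality $Q$ is $1$-Lipschitz. Since
$b_{t,S}<\varepsilon_t\le\delta_t\bar\sigma_t$ for $t\ge2$, the loss vanishes at
$f^*=\varepsilon_1e_{1,0}$. So the problem lies in $\cP$, and $\cR=\cE$.

Call $S\in\cS_t$ \emph{free} if $t=1$ or if $S$ contains none of
$z_0,\ldots,z_{t-1}$. Let $S_t$ be the free set with the largest $b_{t,S}$, and put
$v_r(w)=3(w_{r,S_r}-c_r)$. An independent test pair lies in $S_r\times S_r$ with
probability $1/4$. Keeping only the sets $S_r$ in the definition of $Q$ proves (a).

\emph{Step 2: subgradients of $Q$.}
The function $Q$ depends only on the coordinates $w_{t,S}$. In each of them it is
nondecreasing, with Lipschitz constant at most $\lambda_t\ind\{z,z'\in S\}$, and it
is constant on $(-\infty,c_t]$. Hence every subgradient $\xi$ of $Q$ at $w$ is
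supported on these coordinates and satisfies
\begin{equation}\label{eq:subQ}
0\le\xi_{t,S}\le\lambda_t\,\ind\{z,z'\in S\}\,\ind\{w_{t,S}>0\}.
\end{equation}

\emph{Step 3: the trajectory.}
We show by induction on $t\le T$ that $w=f_t$ satisfies
\begin{align}
&w_{i,0}=0,\quad
w_{i,S}=-\delta_i\sum_{r<t}\sigma_r\sum_{j<r}p_{r,j}\ind\{z_r\notin S,\ z_j\notin S\}
&&(i\ge t),\label{eq:future}\\
&w_{r,0}=\sigma_r,\quad w_{r,S_r}\in[-\tfrac12\sigma_r,\sigma_r],\quad
w_{r,S}\in[-c_r,0]\text{ for }S\ne S_r&&(r<t).\label{eq:past}
\end{align}
This is clear for $t=1$. Assume it for some $t<T$, and fix any pair $z,z'$. Then
$|w_{i,S}|\le\sigma_i$ for all $i$ and $S$. So $|U_i|\le\varepsilon_i/2$ for all $i$,
and $U_i\le0$ for $i\ge t$. The affine pieces of $P$ are of three kinds.
\begin{itemize}
\item If $r<t$, then
$P_{r,S}\le\frac32\varepsilon_r+\frac12\sigma_r-\sigma_r<0$, because
$\varepsilon_r\le\sigma_r/4$.
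\item Suppose that $i>t$, or that $i=t$ and $S$ is not free. Then one of the steps
$1,\ldots,i-1$ contributes nothing to $w_{i,S}$. In the first case this is step
$t$. In the second it is step $\max(j,1)$, where $j<t$ and $z_j\in S$; recall that
$p_{1,0}=1$. Hence $-w_{i,S}\le\delta_i\bar\sigma_i-\varepsilon_i$, and
$P_{i,S}\le b_{i,S}-\varepsilon_i<0$.
\item If $S\in\cS_t$ is free, then $w_{t,S}=-\delta_t\bar\sigma_t$, and
$P_{t,S}=b_{t,S}+U_t>0$.
\end{itemize}
The pieces are uniformly Lipschitz and only finitely many are of the third kind.
So $P=P_{t,S_t}$ near $f_t$, and every subgradient of $3\ell$ at $f_t$ is
$\nabla P_{t,S_t}$ plus a subgradient of $Q$.

The term $\nabla P_{t,S_t}$ makes step $t$ add $\sigma_t$ to $w_{t,0}$ and to
$w_{t,S_t}$, and it updates the blocks $i>t$ as in \eqref{eq:future}. By
\eqref{eq:subQ}, the term from $Q$ affects only those coordinates $w_{r,S_r}$ with
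$2\le r<t$ that are positive. Since $S_r$ misses $z_0,\ldots,z_{r-1}$, it lowers
such a coordinate by at most $\sigma_t\lambda_r\pi_{t,r}\le\sigma_r/2$. This
completes the induction.

Just after step $r$ we have $w_{r,S_r}\ge\sigma_r-c_r$, so
$v_r(f_{r+1})\ge3(\sigma_r-2c_r)\ge\frac34\gamma_r$. Subtracting the later
decrements proves (b). Under the assumptions of (c), the coordinate $w_{r,S_r}$ is
at least $-c_r$ before step $r$. Afterwards it is lowered only while it is
positive, and by at most $\lambda_r\sigma_r$ at a time. So it is always at least
$-\lambda_r\sigma_r$, which proves (c).
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

We need one more example, which is standard. Fix $T$ and a unit vector $e$, and
let
\[
\ell(f,z,z')=\kappa\,(1-\langle f,e\rangle)_+,\qquad
\kappa=\Bigl(1+2\sum_{t<T}\gamma_t\Bigr)^{-1}.
\]
This problem lies in $\cP$, and $\langle f_t,e\rangle\le1/2$ for $t\le T$. Hence
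every convex combination $f$ of $f_1,\ldots,f_T$ satisfies
\begin{equation}\label{eq:slow}
\cR(f)\ge\Bigl(2+4\sum_{t<T}\gamma_t\Bigr)^{-1}.
\end{equation}
For $\gamma_t=t^{-\theta}/\mu$ the right side is of order $T^{\theta-1}$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:last}.}
We prove (a) for a general range $s$. Apply Lemma~\ref{lem:hard} with $T=\infty$
and $\lambda_r=m_r^{-1/3}/4$ for $r\ge2$. Fix $t\ge4$, and put $m=m_t$,
$k=\lceil m^{2/3}/4\rceil$ and $J=\{t-k,\ldots,t-1\}$. Then
$k\le\min(m^{2/3},t/2)$. For $r\in J$ we have $m/2\le m_r\le m$, so
$m^{-1/3}/4\le\lambda_r\le m^{-1/3}/2$. In particular, $J$ is admissible. By
\eqref{eq:pi},
\[
\lambda_r\sum_{i=r+1}^{t-1}\gamma_i\EX\pi_{i,r}\le\gamma_r\lambda_r\frac{k^2}{m}
\le\frac{\gamma_r}2,\qquad r\in J .
\]
Parts (a) and (b) of the lemma now give
\begin{equation}\label{eq:lowerlast}
\EX\cR(f_t)\ge\frac1{36}\cdot k\cdot\frac{m^{-1/3}}4\cdot\frac{\gamma_t}4
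\ge\frac{\gamma_tm_t^{1/3}}{2304}.
\end{equation}
For a deterministic rule no expectation is needed. This proves (a). Together with
\eqref{eq:slow}, it also proves the lower bound in (b).

For the upper bound, let $\alpha=\min(\theta-1/3,1-\theta)$, so that
$|\alpha|\le1/3$. By Lemma~\ref{lem:dist}, $a+d_T\lesssim T^{-\alpha}$.
Theorem~\ref{thm:rec} therefore gives a constant $C_2$ such that
\[
\EX\cR(f_T)\le\frac14\max_{T/2\le t\le T}\EX\cR(f_t)+C_2T^{-\alpha}\log T,
\qquad T\ge T_0 .
\]
Since $\cR(f_t)\le1+\sum_{i<t}\gamma_i$, we can choose $C\ge2C_2$, depending only
on $\theta$ and $\mu$, so that $\EX\cR(f_t)\le Ct^{-\alpha}\log t$ for $2\le t<T_0$.
Suppose that this bound holds for $2\le t<T$, where $T\ge T_0$. If the maximum
above is attained at $t=T$, then $\EX\cR(f_T)\le\frac43C_2T^{-\alpha}\log T$.
Otherwise the maximum is at most $2CT^{-\alpha}\log T$, and
$\EX\cR(f_T)\le(C/2+C_2)T^{-\alpha}\log T$. In both cases the bound holds at $T$,
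and the theorem follows by induction. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:any}.}
Let $J=\{T-k,\ldots,T-1\}$ and $\tau=(\sum_{r\in J}\gamma_r^2)^{1/2}$. Put
$\lambda_r=\gamma_r/(4\tau)$ for $r\in J$ and $\lambda_r=0$ otherwise. These
numbers satisfy the assumptions of Lemma~\ref{lem:hard} with horizon $T$, and $J$
is admissible. We have $k\le\min(T^{2/3},T/2)$ and
$\sum_{i\in J}\gamma_i\le\sqrt k\,\tau$. So for $r\in J$,
\[
\lambda_r\sum_{i=r+1}^{T-1}\gamma_i\EX\pi_{i,r}
\le\frac{\gamma_r}{4\tau}\cdot\sqrt k\,\tau\cdot\frac{2k}T\le\frac{\gamma_r}2 .
\]
Hence $\EX\cR(f_T)\ge\frac1{36}\sum_{r\in J}\gamma_r^2/(16\tau)=\tau/576$. With
\eqref{eq:slow}, this proves \eqref{eq:any}.

Now suppose that $\sup_{\cP}\EX\cR(f_T)\le\epsilon T^{-1/3}$ for all large $T$, and
write $B_T=\sum_{t<T}\gamma_t$. For large $T$,
\[
B_T-B_{T-k}\le\sqrt k\,\tau\le576\,\epsilon,\qquad\text{while}\qquad
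T^{1/3}-(T-k)^{1/3}\ge\frac{k}{3T^{2/3}}\ge\frac1{12}.
\]
Iterating gives $B_T\le6912\,\epsilon T^{1/3}+O(1)$. The second bound in
\eqref{eq:any} then forces $27648\,\epsilon^2\ge1$, and so $\epsilon>1/200$.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:avg}.}
\emph{Lower bounds.}
The term $T^{\theta-1}$ comes from \eqref{eq:slow}. Summing \eqref{eq:lowerlast}
over $T/2\le t\le T$ gives the other term in \eqref{eq:meanrisk}.

For \eqref{eq:avg}, let $J=[T/4,T]\cap\N$ and $\lambda=1/(128\sqrt T)$. Apply
Lemma~\ref{lem:hard} with $\lambda_r=\lambda$ on $J$ and $\lambda_r=0$ elsewhere.
The set $J$ is admissible. Let $k=\lfloor\max(T^{1/2},m^{1/2}T^{1/4})\rfloor$, so
that $\sqrt T/2\le k\le T/4$. If $T/2\le t\le T$ and $t-k\le r<t$, then
\[
\lambda\sum_{i=r+1}^{t-1}\EX\pi_{i,r}\le\lambda\min\Bigl(k,\frac{2k^2}m\Bigr)
\le2\lambda\sqrt T\le\frac14 ,
\]
and part (b) of the lemma gives $\EX v_r(f_t)\ge\gamma_T/2$. For all other $t\le T$
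and $r\in J$, part (c) gives $v_r(f_t)\ge-8\lambda\gamma_T$. The functions $v_r$ are
affine, so part (a) yields
\[
36\,\EX\cR(\bar f_T)\ge\frac\lambda T\sum_{t=1}^T\sum_{r\in J}\EX v_r(f_t)
\ge\lambda\gamma_T\Bigl(\frac k4-8\lambda T\Bigr)\ge\frac{\lambda\gamma_Tk}8 .
\]
The right side is of order $T^{-\theta}(1+m^{1/2}T^{-1/4})$.

\emph{Upper bounds.}
Let $n$ and $k$ be as in Theorem~\ref{thm:cond}, and put
$\zeta_t=f_t-\EX_{t-k}f_t$ for $t\in I_n$. Lemma~\ref{lem:fluct} gives
$\|\zeta_t\|_2\lesssim\gamma_n\sqrt k$. Take $k=\lceil m_n^{2/3}/8\rceil$. Then
\eqref{eq:decomp}, Theorem~\ref{thm:cond} and Lemma~\ref{lem:dist} give
\begin{equation}\label{eq:block1}
\sum_{t\in I_n}\EX\cR(f_t)\lesssim\Lambda_n\bigl(n^\theta+n^{1-\theta}m_n^{1/3}\bigr).
\end{equation}

For any permitted $k$, we have $\EX\langle\zeta_t,\zeta_{t'}\rangle=0$ when
$t'\ge t+k$, because $\zeta_t$ is then $\cF_{t'-k}$-measurable. Hence
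$\|\sum_{t\in I_n}\zeta_t\|_2^2\lesssim nk^2\gamma_n^2$. Let $h_n$ be the mean of
$f_t$ over $t\in I_n$. Since $\cR$ is convex and $1$-Lipschitz,
Theorem~\ref{thm:cond} gives
\[
\EX\cR(h_n)\lesssim d_n+\gamma_n\Bigl(\frac{m_n}k+\frac k{\sqrt n}\Bigr).
\]
With $k=\lceil\min(m_n,m_n^{1/2}n^{1/4})/8\rceil$ we obtain
\begin{equation}\label{eq:block2}
|I_n|\,\EX\cR(h_n)\lesssim
\Lambda_n\bigl(n^\theta+n^{1-\theta}+n^{3/4-\theta}m_n^{1/2}\bigr).
\end{equation}

The sets $I_n$ with $n=\lfloor T/2^i\rfloor$, $i\ge0$, partition $\{1,\ldots,T\}$.
Those with $n<8$ contribute $O(1)$. Summing \eqref{eq:block1} over the others and
dividing by $T$ proves \eqref{eq:meanrisk}. By convexity, summing
\eqref{eq:block2} proves \eqref{eq:avg} in the same way. For its last term, note
that the powers $n^{3/4-\theta}$ sum geometrically if $\theta\le5/8$, whereas
$n^{3/4-\theta}m_n^{1/2}\le n^\theta$ if $\theta>5/8$. \hfill$\Box$

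\section{Conclusion}\label{sec:conclusion}

For general convex Lipschitz losses, pairing a new example with old ones has a
polynomial cost. The best exponent for the last iterate of OPERA is $1/3$ among
all step size sequences that do not depend on the horizon. The best exponent for
its averaged iterate is $3/8$ among polynomial step sizes. With averaging, a FIFO
buffer of size at most $\sqrt T$ restores the exponent $1/2$.

Several questions remain. The two bounds in Theorem~\ref{thm:last} differ by a
logarithm, and the upper bound is proved only in expectation. The bound $T^{-1/3}$
does not cover schedules that depend on the horizon and become very small near it.
Finally, the hard problem is nonsmooth and uses exponentially many coordinates by
time $T$. We do not know the exponents for losses with H\"older continuous
gradients, or how far the dimension can be reduced.

\section*{Appendix}

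\noindent\textbf{Proof of Lemma~\ref{lem:dist}.}
By Lemma~\ref{lem:block},
$-\EX\Phi_t(f_t)\le m_t^{-1/2}\|f_t-\EX_{t-m_t}f_t\|_2$. Let $t\le T$. If
$m_t\ge t/2$, this is at most $\sqrt{2/t}\,D_T$. Otherwise Lemma~\ref{lem:fluct}
bounds it by $3\gamma_{t-m_t}\le6\gamma_t$. Summing \eqref{eq:basic} with $u=f^*$
gives
\[
D_T^2\le1+3D_T\sum_{t\le T}\frac{\gamma_t}{\sqrt t}+13\sum_{t\le T}\gamma_t^2 .
\]
Therefore
$D_T^2\lesssim1+(\sum_{t\le T}\gamma_t/\sqrt t)^2+\sum_{t\le T}\gamma_t^2
\lesssim\Lambda_T(1+T^{1-2\theta})$. Dividing by $\gamma_TT$ proves the lemma.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:speed}.}
As before, $\Psi_t=t\Phi_t=\sum_{j<t}\varphi_j$ and $\omega_t=\gamma_t/t$. Let
$r_0=\lceil T/2\rceil$ and $r_1=T-2k$. For $r_0\le r\le T$ put $N_r=T-r+1$ and
\[
X_r=\|f_T-f_r\|_2^2,\quad y_r=\EX[\Psi_r(f_r)-\Psi_r(f_T)],\quad
W_r=\sum_{t=r}^T\omega_t,\quad Y_r=\sum_{t=r}^T\omega_ty_t .
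\]
In this range $\eta\le\gamma_r\le2\eta$ and $\eta/T\le\omega_r\le4\eta/T$, so
$W_r\asymp\eta N_r/T$. Also $y_T=Y_T=0$.

\emph{Comparison with $f_T$.}
Expanding $\|f_{t+1}-f_T\|^2$ and summing over $r\le t<T$ gives
\[
2\sum_{t=r}^{T-1}\gamma_t\EX\langle g_t,f_t-f_T\rangle\le X_r+\gamma_r^2N_r .
\]
We have $\langle\EX_tg_t,f_t-f_T\rangle\ge\Phi_t(f_t)-\Phi_t(f_T)$. The martingale
differences $g_t-\EX_tg_t$ satisfy
\[
\sum_{t=r}^{T-1}\gamma_t\EX\langle g_t-\EX_tg_t,\,f_t-f_T\rangle
=-\EX\Bigl\langle\sum_{t=r}^{T-1}\gamma_t(g_t-\EX_tg_t),\,f_T-\EX_rf_T\Bigr\rangle
\ge-3\gamma_r^2N_r ,
\]
by Lemma~\ref{lem:fluct}. Hence
\begin{equation}\label{eq:A1}\tag{A.1}
2Y_r\le X_r+7\gamma_r^2N_r .
\end{equation}

\emph{Comparison with $f_r$.}
Since $\|f_T-f_r\|\le\gamma_rN_r$ and $\|f_{T+1}-f_T\|\le\gamma_r$, we have
$X_r\le\|f_{T+1}-f_r\|_2^2+2\gamma_r^2N_r$. Summing \eqref{eq:basic} with $u=f_r$
over $r\le t\le T$ therefore gives
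\[
X_r\le2\sum_{t=r}^T\omega_t\EX[\Psi_t(f_r)-\Psi_t(f_t)]+3\gamma_r^2N_r .
\]
By \eqref{eq:jensen} and Lemmas~\ref{lem:block} and~\ref{lem:fluct},
\[
\EX[\Psi_t(f_r)-\Psi_t(f_t)]
=y_r-y_t+\EX\sum_{j=r}^{t-1}[\varphi_j(f_r)-\varphi_j(f_T)]
\le y_r-y_t+N_r(M+3\gamma_r).
\]
Let $\epsilon_r=C_3(\eta^2N_r+\eta N_r^2M/T)$, where $C_3$ is a sufficiently large
absolute constant. The last two displays give the first inequality below, and
combining them with \eqref{eq:A1} gives the second:
\begin{equation}\label{eq:A2}\tag{A.2}
\tfrac12X_r\le W_ry_r-Y_r+\epsilon_r,\qquad 2Y_r\le W_ry_r+\epsilon_r .
\end{equation}

\emph{From $r_0$ to $r_1$.}
Since $Y_{r+1}=Y_r-\omega_ry_r$, the second inequality in \eqref{eq:A2} reads
\[
Y_{r+1}\le(1-2\omega_r/W_r)Y_r+\omega_r\epsilon_r/W_r .
\]
For $r<r_1$ we have $N_r\ge8$, so $0\le1-2\omega_r/W_r\le(W_{r+1}/W_r)^2$. Writing
$Y_r^+=\max(Y_r,0)$, we get
\[
\frac{Y_{r+1}^+}{W_{r+1}^2}\le\frac{Y_r^+}{W_r^2}
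+\frac{\omega_r\epsilon_r}{W_rW_{r+1}^2}.
\]
By \eqref{eq:A1}, $Y_{r_0}^+\lesssim D_T^2+\eta^2T$. Summing over $r_0\le r<r_1$ gives
\[
Y_{r_1}^+\lesssim k^2\Bigl(\frac{D_T^2+\eta^2T}{T^2}
+\sum_{r=r_0}^{r_1-1}\frac{\epsilon_r}{N_r^3}\Bigr)
\lesssim\frac{k^2D_T^2}{T^2}+\eta^2k+\frac{\eta k^2ML}{T}\lesssim a\Gamma L .
\]

\emph{From $r_1$ to $T$.}
For $r<T$ we have the identity
\[
\frac{\omega_r(W_ry_r-Y_r)}{W_rW_{r+1}}=\frac{Y_r}{W_r}-\frac{Y_{r+1}}{W_{r+1}} .
\]
Multiply the first inequality in \eqref{eq:A2} by
$\omega_r/(W_rW_{r+1})\asymp T/(\eta N_r^2)$ and sum over $r_1\le r<T$. Since
$Y_T=0$, this gives
\[
\sum_{r=r_1}^{T-1}\frac{X_r}{N_r^2}\lesssim\frac{Y_{r_1}^+}k
+\sum_{r=r_1}^{T-1}\frac{\epsilon_r}{N_r^2}
\lesssim\frac{a\Gamma L}k+\eta^2L+\frac{\eta kM}T\lesssim\frac{a\Gamma L}k .
\]
In this sum $N_r\le2k+1$, and $X_T=0$. The lemma follows. \hfill$\Box$

\begin{thebibliography}{99}

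\bibitem{AKL} I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and
regularization doesn't help). \emph{COLT}, 2021. arXiv:2102.01117.

\bibitem{ALS} I. Amir, R. Livni and N. Srebro. Thinking outside the ball: optimal
learning with gradient descent for generalized linear stochastic convex
optimization. arXiv:2202.13328, 2022.

\bibitem{BFGT} R. Bassily, V. Feldman, C. Guzm\'an and K. Talwar. Stability of
stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.

\bibitem{BCCP} G. Beretta, T. Cesari, R. Colomboni and A. Paudice. Sharp
last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

\bibitem{CL} X. Chen and Y. Lei. Refined bounds for online pairwise learning
algorithms. \emph{Neurocomputing}, 275, 2018.

\bibitem{Kar} P. Kar, B. Sriperumbudur, P. Jain and H. Karnick. On the
generalization ability of online learning algorithms for pairwise loss functions.
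\emph{ICML}, 2013.

\bibitem{KS} G. Kornowski and O. Shamir. Gradient descent's last iterate is often
(slightly) suboptimal. arXiv:2604.13870, 2026.

\bibitem{LLZZ} J. Lin, Y. Lei, B. Zhang and D.-X. Zhou. Online pairwise learning
algorithms with convex loss functions. \emph{Information Sciences}, 406--407, 2017.

\bibitem{Livni} R. Livni. The sample complexity of gradient descent in stochastic
convex optimization. arXiv:2404.04931, 2024.

\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan.
Learnability, stability and uniform convergence. \emph{Journal of Machine Learning
Research}, 11, 2010.

\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth
optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.

\bibitem{VKL} S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of
multi-pass stochastic gradient descent in stochastic convex optimization.
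arXiv:2505.08306, 2025.

\bibitem{Wang} Y. Wang, R. Khardon, D. Pechyony and R. Jones. Online learning with
pairwise loss functions. arXiv:1301.5332, 2013.

\bibitem{Yang} Z. Yang, Y. Lei, P. Wang, T. Yang and Y. Ying. Simple stochastic and
online gradient descent algorithms for pairwise learning. \emph{NeurIPS}, 2021.
arXiv:2111.12050.

\bibitem{YZ} Y. Ying and D.-X. Zhou. Online pairwise learning algorithms with
kernels. arXiv:1502.07229, 2015.

\end{thebibliography}
\end{document}
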